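\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\PAR}{\textsc{Par}}
\newcommand{\aw}{\alpha_{\mathrm{worst}}}
\newcommand{\leak}{\mathsf{Leak}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Almost Private Computation of Tiling Functions\\ by Three or More Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tiling function partitions the space of $d$ private $k$-bit inputs into products of intervals and reports the part that contains the input. Comi, DasGupta, Schapira and Srinivasan proved that, on uniform inputs, two parties can compute every such function with a constant average-case privacy approximation ratio (\PAR). They also gave evidence that three parties need a ratio of $\Omega(2^k)$. We determine how the ratio of the hardest tiling function grows with $k$ and $d$, for uniform inputs and arbitrary deterministic protocols on a public channel. Three parties turn out to form a regime of their own: the ratio is $2^{\Theta(\sqrt k)}$. For four parties it is $2^{(1+o(1))k}$, and for each fixed $d\ge4$ and large $k$ it is $2^{(d-2\sqrt d+O(d^{1/4}))k}$. The information revealed beyond the output is $\Theta(\sqrt k)$ bits for three parties and $\Theta(k)$ bits for any fixed larger number. The lower bounds on information hold for explicit functions, even for randomized protocols that err with probability $1/3$ and communicate without limit. We also show that dissection protocols, under any input orders fixed in advance, can be exponentially less private than general protocols.
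\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that Alice, Bob and Carol each hold a secret $k$-bit number and wish to evaluate a public function of the three numbers. They take turns making announcements, and everything they say is heard by all, including an eavesdropper. The value of the function already discloses something about the secrets. The conversation usually discloses more, since a party may have to speak before it is clear which facts about its number will matter. Feigenbaum, Jaggard and Schapira~\cite{FJS} measure this excess by the {\em privacy approximation ratio} (\PAR). It is the number of inputs consistent with the output divided by the number consistent with the conversation.

Comi, DasGupta, Schapira and Srinivasan~\cite{CDSS} found a broad class of two-party functions for which the excess is small on average. These are the {\em tiling functions}, whose outcomes cut the input space into axis-parallel rectangles. Every one of them has a protocol with average-case \PAR\ at most $4$. The same authors asked what happens with more parties. For three parties they gave a lower bound of $\Omega(2^k)$, and concluded that the positive result is probably special to two parties. Their bound concerns {\em dissection protocols}, in which the possible inputs of each party always form an interval. This leaves the basic question unanswered:

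\begin{quotation}
\noindent
{\em If the parties may use any protocol at all, how much must they reveal in order to compute a tiling function, and how does the amount depend on the number of parties}?
\end{quotation}

\noindent
We show that there are three regimes. For the hardest tiling functions, the number of excess bits is $O(1)$ with two parties, $\Theta(\sqrt k)$ with three, and $\Theta(k)$ with any fixed number from four on. In particular, three parties can always keep the excess down to a vanishing fraction of one input, and four parties cannot.

\subsection{Motivations from Mechanism Design}

Tiling functions describe outcomes that amount to a range for each participant's private value. For example, a second-price auction that publishes the winner, the runner-up and the price is a tiling function for any number of bidders. For such a mechanism the output has a short public justification, in which each participant confirms that its own value is in range. This justification discloses nothing beyond the output. The whole loss of privacy therefore comes from having to {\em find} the outcome. Our results say how large that loss can be.

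\section{Summary of Our Contributions}

The table gives, for each measure, the value achieved by the best protocol on the hardest tiling function. Averages are over uniform inputs, the \PAR\ columns refer to deterministic protocols, and $d$ is fixed while $k$ grows. Leakage is the mutual information between the input and the transcript given the output. The first two entries for $d=2$ follow from~\cite{CDSS}.

\begin{center}
\begin{tabular}{c|c|c|c}\toprule
parties & average-case \PAR & leakage (bits) & worst-case \PAR\\ \midrule
$2$ & $\Theta(1)$ & $O(1)$ & $\Theta(2^{k})$\\
$3$ & $2^{\Theta(\sqrt k)}$ & $\Theta(\sqrt k)$ & $\Theta(2^{2k})$\\
$4$ & $2^{(1+o(1))k}$ & $\Theta(k)$ & $\Theta(2^{3k})$\\
$d\ge4$ & $2^{(d-2\sqrt d+O(d^{1/4}))k}$ & $\Theta_d(k)$ & $\Theta_d(2^{(d-1)k})$\\ \bottomrule
\end{tabular}
\end{center}

\vspace{0.1in}
\noindent
{\bf Three parties.}
Our main result is the second row. Every three-party tiling function has a deterministic protocol of $3k+O(\sqrt k)$ steps that cuts each tile into $2^{O(\sqrt k)}$ fragments (Theorem~\ref{up3}). Conversely, for an explicit tiling function, every randomized protocol that is correct with probability $2/3$ on uniform inputs leaks $\Omega(\sqrt k)$ bits, however long it runs (Theorem~\ref{low3}).

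The square root comes from a trade-off. If the parties disclose their inputs in blocks of $s$ bits, they may overshoot what the output requires by one block each. One extra bit per block is enough to find a party that can safely go next. The total is about $s+k/s$ bits. The lower bound shows that no protocol escapes both costs.

\vspace{0.1in}
\noindent
{\bf Four or more parties.}
With four parties, the question of who can safely go next may itself be hard for two parties to answer. This forces a leakage of $\Omega(k)$ bits, again for an explicit function and for randomized protocols with error (Theorem~\ref{low4}). For deterministic protocols we determine the exponent of the average-case \PAR\ exactly when $d=4$, and up to an additive $O(d^{1/4})$ in general (Theorem~\ref{many}). The hard functions in that theorem come from a random construction. For comparison, the lower bound indicated in~\cite[Remark~2]{CDSS} is for dissection protocols only, and its exponent tends to $2$ as $d$ grows.

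\vspace{0.1in}
\noindent
{\bf Dissection protocols and the worst case.}
Theorem~3 of~\cite{CDSS} states a lower bound of $\Omega(2^k)$ for three-party dissection protocols under every choice of input orders. We point out that the function in its proof has \PAR\ at most $2$ under one such choice. With a different function we recover the statement up to a factor $O(k)$, and that function has average-case \PAR\ at most $2$ for general protocols (Proposition~\ref{sep}). Finally, we determine the worst-case \PAR\ up to a factor depending on $d$ (Proposition~\ref{worst}).

\section{Summary of Prior Related Works}

\subsection{Approximate Privacy}

Perfectly private two-party computation was characterized by Kushilevitz~\cite{K92}. Measuring imperfect privacy by additional information goes back to Bar-Yehuda, Chor, Kushilevitz and Orlitsky~\cite{BCKO}; see also Klauck~\cite{Kl}. The \PAR\ was introduced in~\cite{FJS}. Ada et al.~\cite{Ada} related it to information cost, and proved lower bounds for two-party auctions and set intersection. Grossman, Grossman, Naor and Shulman~\cite{GGNS} recently studied what the transcript of a two-party decision protocol inevitably discloses.

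For tiling functions with $d\ge3$, the only earlier upper bound that we know is $4\cdot2^{(d-2)k}$. It is obtained by letting $d-2$ parties announce their inputs and applying~\cite{CDSS}. The earlier lower bounds that we know for these functions are those of~\cite{CDSS}, for dissection protocols.

Our information bounds use several standard ideas. Stopping a protocol at the first moment when some party has said too much is a frontier argument, as in Maji, Prabhakaran and Rosulek~\cite{MPR}. Adding up information over independent coordinates is the direct-sum method~\cite{BJKS}. We also use the fact that inner product is nearly unbiased on independent sources of high min-entropy~\cite{CG}.

\subsection{Space Partitions and Decision Trees}

The two-party protocol of~\cite{CDSS} rests on the binary space partitions of d'Amore and Franciosa~\cite{dAF}, which cut each rectangle into at most four parts. Their three-party example adapts the three families of rods of Paterson and Yao~\cite{PY}. For a subdivision of three-dimensional space into $r$ boxes, Hershberger, Suri and T\'oth~\cite{HST} showed that axis-parallel binary space partitions have worst-case size $\Theta(r^{4/3})$. A general protocol may split a coordinate into arbitrary subsets, so these geometric lower bounds do not apply to it.

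The pattern behind the rods is the partition of $\{0,1\}^3$ into three edges and two points. Filmus et al.~\cite{Fil} show that it generates all tight irreducible subcube partitions in three dimensions, over any alphabet. Our three-party function repeats this pattern at $\sqrt k$ scales.

For many parties, our upper bound refines the classical method of repeatedly querying a certificate~\cite{BI}. Our lower bound borrows from the pointer functions of G\"o\"os, Pitassi and Watson~\cite{GPW} and from triangular quorum systems~\cite{PW}. Those works concern variables that are read whole. Here a party may disclose arbitrary partial information, and we must account for it.

\section{The Model and Basic Definitions}

Let $N=2^k$. We identify $\{0,1\}^k$ with $\{0,\dots,N-1\}$, most significant bit first. Logarithms are binary. Party $i\in\{1,\dots,d\}$ holds an input $x_i\in\{0,1\}^k$, and $x_{-i}$ denotes the inputs of the others.

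\begin{Definition}[tiling function]
A {\em box} is a product $B=B_1\times\dots\times B_d$ of intervals. A {\em tiling} is a partition of the input space into boxes, called {\em tiles}. Its {\em tiling function} $f$ maps each input to the tile that contains it.
\end{Definition}

In~\cite{CDSS} two tiles may carry the same output value, but privacy is still measured against the tiles. Our upper bounds apply unchanged under that convention. They do use the fact that the sides of the tiles are intervals.

\begin{Definition}[protocol]
A {\em protocol} is a finite binary tree. At each internal node a designated party broadcasts a bit, and each leaf names a tile. The bit depends on the node, on the speaker's input and, in a {\em randomized} protocol, on the speaker's private coins. The {\em transcript} $\Pi$ is the leaf reached. A {\em deterministic protocol for $f$} uses no coins and is correct on all inputs. It is a {\em dissection protocol} for given orders of the $d$ input sets if, at every node, the inputs still possible for each party form an interval of that party's order.
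\end{Definition}

Public coins can be broadcast, so they need no separate treatment. We will use the rectangle property: independent inputs remain independent given that a node is reached, and a step changes only the conditional distribution of the speaker's input.

\begin{Definition}[\PAR\ and leakage]
Let $X$ be a uniform input. For a deterministic protocol $P$ for $f$, let $P(x)$ be the set of inputs with the same transcript as $x$. These sets are the {\em fragments}. The average-case and worst-case \PAR\ of $P$ are
\[
\alpha(P)=\E\,\frac{|f(X)|}{|P(X)|},\qquad \aw(P)=\max_x\frac{|f(x)|}{|P(x)|}.
\]
The {\em leakage} of any protocol $P$ is $\leak(P)=I(X;\Pi\mid f(X))$.
\end{Definition}

Let $t_P(R)$ be the number of fragments in the tile $R$. As in~\cite{CDSS},
\begin{equation}\label{count}
\alpha(P)=\sum_R t_P(R)\,\frac{|R|}{N^d}\le\max_R t_P(R).
\end{equation}
For a deterministic protocol for $f$, Jensen's inequality gives
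\begin{equation}\label{jensen}
\leak(P)=\E\log\frac{|f(X)|}{|P(X)|}\le\log\alpha(P).
\end{equation}
Its leakage is also at most $\log\max_R t_P(R)$ under {\em any} input distribution.

\begin{remark}
Leakage also measures what the participants learn. The inputs are independent given $f(X)$, and also given $f(X)$ and $\Pi$. Hence $\leak(P)=\sum_iI(X_i;\Pi\mid f(X))$, and $I(X_{-l};\Pi\mid f(X),X_l)$ is the same sum without the term $i=l$. So some party learns at least $(1-1/d)\leak(P)$ bits about the others beyond what the output tells it.
\end{remark}

Both of our upper bounds begin by cutting the tiles into regular pieces. Fix $s\ge1$ and split each input into $m=\lceil k/s\rceil$ {\em digits} of $s$ bits, the last possibly shorter. An {\em aligned interval} consists of all inputs that begin with a given sequence of whole digits. Two aligned intervals are nested or disjoint.

\begin{Lemma}\label{pieces}
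Every box can be partitioned into at most $(2m2^s)^d$ products of aligned intervals.
\end{Lemma}

\begin{proof}
Partition a side $I$ into its maximal aligned subintervals. Unless $I$ is the whole range, each of these has a parent, defined by one digit fewer, that meets $I$ without being contained in it. Such a parent contains an endpoint of $I$. There are at most $2m$ such parents, and each has at most $2^s$ children. Now take products.
\end{proof}

We apply the lemma to every tile and call the resulting boxes {\em pieces}.

\section{Three-party Protocols for Tiling Functions}

\subsection{A Protocol with Average-case \PAR\ $2^{O(\sqrt k)}$}

\begin{Theorem}\label{up3}
Let $s=\lceil\sqrt k\rceil$. Every three-party tiling function has a deterministic protocol $P$ with at most $3k+2s$ steps such that $t_P(R)\le8s^32^{5s}$ for every tile $R$. Hence $\alpha(P)\le2^{O(\sqrt k)}$, and $P$ leaks $O(\sqrt k)$ bits under every input distribution.
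\end{Theorem}

\begin{proof}
Use digits of $s$ bits, so that $m\le s$. To {\em advance} party $i$ means to have it announce its next digit. Let $Q=Q_1\times Q_2\times Q_3$ be the box of inputs that agree with the digits announced so far. Let $\cS_i$ be the set of pieces $B\subseteq Q$ with $B_i=Q_i$. The protocol repeats the following.
\begin{enumerate}
\item If $Q$ is a piece, stop and output its tile.
\item Otherwise, if some $\cS_i$ is empty, advance the first such party $i$.
\item Otherwise, party $3$ says whether $x_3\in B_3$ for some $B\in\cS_1$. If not, advance party $1$. If so, advance party $2$.
\end{enumerate}

Let $B^*$ be the piece containing the input. We claim that $B^*\subseteq Q$ throughout. It suffices to show that $B^*\notin\cS_i$ whenever party $i$ is advanced. In that case $B^*_i$ is an aligned interval strictly inside $Q_i$, so a next digit exists and is constant on $B_i^*$.

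The condition is clear in step~2, and in step~3 when the answer is no. Suppose that the answer is yes, with witness $B\in\cS_1$, and that $B^*\in\cS_2$. Then $B^*_1\subseteq Q_1=B_1$ and $B_2\subseteq Q_2=B^*_2$, while $x_3$ lies in both $B_3$ and $B_3^*$. So $B$ meets $B^*$, which forces $B=B^*=Q_1\times Q_2\times B_3^*$. Every member of $\cS_3$ meets this box, and $\cS_3$ is nonempty because we reached step~3. Hence $B^*\in\cS_3$ and $B^*=Q$. But then the protocol would have stopped in step~1. This proves the claim.

Every iteration that does not stop announces a digit, so the protocol ends, with $Q=B^*$. Step~3 advances party $1$ or $2$, so it occurs at most $2m$ times. For inputs in a fixed piece $B^*$, every announced digit is determined by $B^*$. Only the answers in step~3 can vary, so the piece has at most $2^{2m}$ transcripts. By Lemma~\ref{pieces},
\[
t_P(R)\le(2m2^s)^3\,2^{2m}\le8s^32^{5s}.\qedhere
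\]
\end{proof}

\begin{remark}
If there are $r\ge2$ tiles, their left endpoints divide each input range into at most $r$ intervals, and only the index of the interval matters. So $k$ may be replaced by $\lceil\log r\rceil$. The protocol then has $r\,2^{O(\sqrt{\log r})}$ fragments in all, whereas binary space partitions may need $\Omega(r^{4/3})$~\cite{HST}. Only party $3$ ever departs from questions about intervals.
\end{remark}

\subsection{The First Party to Be Exposed}\label{exposure}

The next lemma applies to any number of parties and to any randomized protocol. Let $\F$ be a field of size $2^h$, let $s$ be a positive multiple of $h$, and put
\[
\Sigma=\F^{s/h},\qquad\theta=2^{-3s/4}.
\]
Suppose that the inputs $X_i$ are independent, and that $X_i$ determines a digit $A_i$ that is uniform on $\Sigma$. For a node $v$ of positive probability, write $\mu_i^v(a)=\Pr[A_i=a\mid v]$.

In a given run, party $i$ is {\em exposed} at $v$ if $\mu_i^v(A_i)>\theta$. Nobody is exposed at the root, and a step changes only the speaker's distribution. So if anybody is ever exposed, a unique party is exposed first. Let $F$ be that party, and let $F=0$ if there is none. Note that $F$ is a function of $\Pi$ and the digits.

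\begin{Lemma}\label{first}
For each party $i$ the following hold.
\begin{enumerate}
\item[(a)] For every function $g$, $\;\Pr[F=0\text{ and }g(\Pi)=A_i]\le\theta$.
\item[(b)] Let $i,p,q$ be distinct parties, and let $\chi$ be a nontrivial additive character of $\F$. Let $\phi,\psi$ be functions of $X_{-i}$ with values in $[-1,1]$, where $\phi$ does not depend on $X_q$ and $\psi$ does not depend on $X_p$. Then
\[
\big|\E\big[\one_{F=i}\;\chi(\ip{A_p}{A_q})\,\phi\,\psi\big]\big|\le2^{-s/4}.
\]
\item[(c)] For every value $y$ of $X_{-i}$,
\[
I(X_i;\Pi\mid X_{-i}=y)\ge\frac s4\,\Pr[F=i\mid X_{-i}=y]-1.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Given the leaf $v$, the event requires both $A_i=g(v)$ and $\mu_i^v(g(v))\le\theta$. So its conditional probability is at most $\theta$.

\smallskip
(b) For a node $v$, let $U_l^v$ be the set of $a$ with $\mu_l^u(a)\le\theta$ at every node $u$ on the path to $v$, including $v$. Let $V^v$ be the set of $a$ for which $v$ is the first node $u$ on this path with $\mu_i^u(a)>\theta$. The event $F=i$ is the disjoint union, over $v$, of the events
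\[
v\text{ is reached},\qquad A_i\in V^v,\qquad A_l\in U_l^v\text{ for all }l\ne i.
\]
Condition on reaching $v$ and on all inputs except $X_p$ and $X_q$. These two are still independent. The contribution of $v$ is then zero unless $A_i\in V^v$. If it is not zero, it has the form $g^{\top}Hg'$, where $H$ is the matrix $(\chi(\ip a{a'}))_{a,a'\in\Sigma}$ and
\[
|g(a)|\le\mu_p^v(a)\,\one_{a\in U_p^v},\qquad|g'(a)|\le\mu_q^v(a)\,\one_{a\in U_q^v}.
\]
Thus $\|g\|_2^2\le\theta$ and $\|g'\|_2^2\le\theta$. Since $HH^{\top}=2^sI$, we get $|g^{\top}Hg'|\le2^{s/2}\theta=2^{-s/4}$. Finally, the events ``$v$ is reached and $A_i\in V^v$'' are disjoint, so their probabilities sum to at most $1$.

\smallskip
(c) Condition on $X_{-i}=y$ throughout. This does not change the distributions $\mu_i^v$. Let $v_0,v_1,\dots,v_D$ be the nodes visited, where $D$ is the depth of the tree and the leaf is repeated as needed. Put
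\[
Z_n=2^s\mu_i^{v_n}(A_i)=\frac{\Pr[v_n\mid A_i]}{\Pr[v_n]}.
\]
Then $Z_0=1$, and $\E[Z_n/Z_{n+1}\mid v_n,A_i]\le\sum_w\Pr[v_{n+1}=w\mid v_n]=1$. So $1/Z_n$ is a supermartingale and, by Jensen's inequality, $\log Z_n$ is a submartingale.

Let $\tau$ be the first $n$ with $Z_n>2^{s/4}$, or $D$ if there is none. If $F=i$, then $Z_\tau>2^{s/4}$. Using optional stopping and $\log z\ge-1/z$, we obtain
\[
I(X_i;\Pi)\ge I(A_i;\Pi)=\E\log Z_D\ge\E\log Z_\tau\ge\frac s4\Pr[F=i]-\E\frac1{Z_\tau}.
\]
The last expectation is at most $1$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{Theorem}\label{low3}
For all large $k$ there is an explicit three-party tiling function $f$ with the following property. Every randomized protocol $P$ that outputs $f(X)$ with probability at least $2/3$, for uniform $X$, has $\leak(P)=\Omega(\sqrt k)$. In particular, every deterministic protocol for $f$ has $\alpha(P)\ge2^{\Omega(\sqrt k)}$.
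\end{Theorem}

The function has about $\sqrt k$ levels. At each level the parties must check for a rare event, and some party must be exposed to do so. They may choose this party by consulting bits that usually should stay secret, at a constant cost per level. If they do not consult these bits, they risk exposing a long digit that the output would have hidden.

\begin{proof}
Let $\delta=10^{-4}$ and $m=\lfloor\sqrt k\rfloor$. Let $h$ be the least integer such that $\varepsilon=2^{-h}$ satisfies $3m\varepsilon\le\delta$. Then $m\varepsilon>\delta/6$. Let $s$ be the largest multiple of $h$ with $m(s+1)\le k$, so that $s=\sqrt k-O(\log k)$. Take $\F$, $\Sigma$ and $\theta$ as in Section~\ref{exposure}. Party indices are read modulo $3$.

\medskip
\noindent
{\bf The function.}
Read the input of party $i$ as $m$ digits in $\Sigma$ followed by $m$ {\em control bits}:
\[
X_i=(A_{i,1},\dots,A_{i,m},\,C_{i,1},\dots,C_{i,m}).
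\]
The function ignores any remaining low-order bits. We may treat those bits as private coins, since doing so cannot increase the leakage. At level $j$,
\begin{itemize}
\item there is an {\em alarm} for party $i$ if $\ip{A_{i+1,j}}{A_{i+2,j}}=1$;
\item party $i$ is {\em shielded} if $C_{i+1,j}=0$ and $C_{i+2,j}=1$.
\end{itemize}
Neither condition involves $X_i$. At most one party is shielded at each level, because any two of the three conditions disagree on a control bit.

Let $G_j$ be the event that there is no alarm at any level before $j$. Each alarm has probability at most $\varepsilon$, so $\Pr[G_{m+1}]\ge1-\delta$. Let $R_{i,j}$ be the event that $G_j$ holds and that, at level $j$, party $i$ is shielded and has an alarm. The events $G_{m+1}$ and $R_{i,j}$ are pairwise disjoint. The tiles are as follows.
\begin{itemize}
\item In $G_{m+1}$, a tile fixes all digits and leaves all control bits free.
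\item In $R_{i,j}$, a tile fixes $X_{-i}$ and $A_{i,1},\dots,A_{i,j-1}$, and leaves the rest of $X_i$ free.
\item Every other input is a tile by itself.
\end{itemize}
In each case the fixed data determine membership in the event, and they consist of a prefix of each input. So this is a tiling.

Let $P$ be a protocol as in the statement. Then
\begin{equation}\label{bytile}
\leak(P)=\sum_R\Pr[X\in R]\;I(X;\Pi\mid X\in R),
\end{equation}
and all terms are nonnegative. We may assume that $\leak(P)\le\delta m$, since otherwise we are done.

\medskip
\noindent
{\bf Step 1: the control bits stay nearly secret.}
Let $A$ denote all the digits, $C$ all the control bits, and $C_j$ the three control bits of level $j$. If a value $a$ of $A$ has no alarm, then $\{A=a\}$ is a tile. The other values have total probability at most $\delta$. Therefore
\[
I(C;\Pi\mid A)\le\leak(P)+3m\delta\le4\delta m.
\]
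Since $A,C_1,\dots,C_m$ are independent, it follows that $\sum_jI(C_j;A,\Pi)\le4\delta m$. Let $\eta_j$ be the total variation distance between the law of $(C_j,A,\Pi)$ and the product of the laws of $C_j$ and $(A,\Pi)$. By the inequalities of Pinsker and Cauchy--Schwarz,
\begin{equation}\label{pinsker}
\sum_j\eta_j\le2\sqrt\delta\,m=0.02\,m.
\end{equation}

\medskip
\noindent
{\bf Step 2: the first party exposed is often shielded.}
Fix a level $j$, and let $W_j$ consist of all digits of the earlier levels. Given any value of $W_j$, the inputs are independent and the digits $A_{1,j},A_{2,j},A_{3,j}$ are uniform. So Section~\ref{exposure} applies to these digits. Let $F_j$ be the first party exposed. Both $F_j$ and $G_j$ are determined by $(A,\Pi)$.

If $G_{m+1}$ holds and the protocol is correct, its output determines $A_{1,j}$. By Lemma~\ref{first}(a), for large $k$,
\[
\Pr[G_j,\,F_j\ne0]\ge\tfrac23-\delta-\theta\ge0.6.
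\]
If $C_j$ were independent of $(A,\Pi)$, party $F_j$ would be shielded with conditional probability $1/4$. Hence
\begin{equation}\label{shield}
\sum_i\Pr[G_j,\;F_j=i,\;i\text{ is shielded at level }j]\ge0.15-\eta_j.
\end{equation}

\medskip
\noindent
{\bf Step 3: its alarm cannot be foreseen.}
The indicator of an alarm for $i$ at level $j$ equals
\[
\varepsilon+\varepsilon\sum_{\chi\text{ nontrivial}}\chi(1)\,\chi(\ip{A_{i+1,j}}{A_{i+2,j}}).
\]
For each value of $W_j$ satisfying $G_j$, apply Lemma~\ref{first}(b) with $\phi=\one_{C_{i+1,j}=0}$ and $\psi=\one_{C_{i+2,j}=1}$. There are fewer than $1/\varepsilon$ characters in the sum, so
\[
\Pr[R_{i,j},\,F_j=i]\ge\varepsilon\Pr[G_j,\;F_j=i,\;i\text{ is shielded at level }j]-2^{-s/4}.
\]
Summing, and using \eqref{pinsker} and \eqref{shield}, we find that for large $k$
\begin{equation}\label{often}
\sum_{i,j}\Pr[R_{i,j},\,F_j=i]\ge0.13\,m\varepsilon-3m\,2^{-s/4}\ge\frac\delta{50}.
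\end{equation}

\medskip
\noindent
{\bf Step 4: an exposure inside $R_{i,j}$ is costly.}
A tile $R\subseteq R_{i,j}$ is exactly an event that fixes $W_j$ and $X_{-i}$. By Lemma~\ref{first}(c),
\[
I(X;\Pi\mid X\in R)\ge\frac s4\Pr[F_j=i\mid X\in R]-1.
\]
These tiles are disjoint, so \eqref{bytile} and \eqref{often} give $\leak(P)\ge\delta s/200-1$.

In all cases, $\leak(P)\ge\min\{\delta m,\;\delta s/200-1\}=\Omega(\sqrt k)$. The bound on $\alpha(P)$ follows from \eqref{jensen}.
\end{proof}

\section{Four or More Parties}

\subsection{Linear Leakage}

In the protocol of Theorem~\ref{up3}, the third party alone can tell which of the other two may proceed. With four parties, the corresponding decision can depend on two inputs.

\begin{Theorem}\label{low4}
For every $d\ge4$ there is an explicit $d$-party tiling function $f$ such that every randomized protocol $P$ that outputs $f(X)$ with probability at least $2/3$, for uniform $X$, has $\leak(P)\ge k/48-O(1)$.
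\end{Theorem}

\begin{proof}
It suffices to treat $d=4$. The function can ignore any further parties, and party $1$ can simulate them with private coins.

View the inputs as vectors in $\F_2^k$. Let $\{p,q\}$ be a pair of parties, and let $i<i'$ be the other two. The pair {\em votes} for $i$ if $\ip{x_p}{x_q}=0$, and for $i'$ otherwise. Let $R_i$ be the event that all three pairs not containing $i$ vote for $i$. The four events are disjoint, and $R_i$ does not depend on $x_i$. Tile $R_i$ by lines in direction $i$, and make every other input a tile by itself.

Apply Lemma~\ref{first} with $\F=\F_2$, $s=k$ and $A_i=X_i$. Every tile determines $x_1$ or $x_2$, so part~(a) gives $\Pr[F\ne0]\ge2/3-2\theta$. The indicator of $R_i$ is a product of three factors of the form $\frac12(1\pm(-1)^{\ip{X_p}{X_q}})$. It expands into $1/8$ plus seven terms with coefficients $\pm1/8$, and part~(b) applies to each of them. Hence
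\[
\Pr[R_i,\,F=i]\ge\tfrac18\Pr[F=i]-2^{-k/4}.
\]
Applying part~(c) to the lines, we get
\[
\leak(P)\ge\frac k4\sum_i\Pr[R_i,\,F=i]-1\ge\frac k{48}-O(1).\qedhere
\]
\end{proof}

Leakage never exceeds $dk$, so the order of growth is optimal for fixed $d$. For the average-case \PAR\ we can be more precise. Let $\alpha^*(d,k)$ be the maximum, over $d$-party tiling functions $f$, of the minimum of $\alpha(P)$ over deterministic protocols $P$ for $f$.

\begin{Theorem}\label{many}~\\
{\bf (a)} $\Omega(2^k/k^4)\le\alpha^*(4,k)\le2^{k+O(\sqrt k)}$.

\smallskip\noindent
{\bf (b)} For every $d\ge4$ and all $k$ sufficiently large in terms of $d$,
\[
\log\alpha^*(d,k)=\big(d-2\sqrt d+O(d^{1/4})\big)\,k,
\]
where the implied constant is absolute.
\end{Theorem}

\subsection{Lower Bounds for Theorem~\ref{many}}

Any protocol discloses the inputs in some order. We will arrange that, with probability bounded away from zero, the tile leaves many coordinates free but fixes the one disclosed last. The combinatorial part of the construction is the following.

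\begin{Definition}[scheme]
A {\em scheme of width $w$} on a set $D$ assigns to each ordering $\pi$ of $D$ a set $C(\pi)\subseteq D$ of size at most $w$, such that
\begin{enumerate}
\item[(S1)] $C(\pi)$ contains the last element of $\pi$;
\item[(S2)] if $C(\pi)\ne C(\pi')$, these sets share at least two elements that are outside the longest common prefix of $\pi$ and $\pi'$.
\end{enumerate}
Let $w(d)$ be the least width of a scheme on $d$ elements.
\end{Definition}

\begin{Lemma}\label{scheme}
$w(4)\le3$, and $w(d)\le2\sqrt d+3d^{1/4}+6$ for all $d$.
\end{Lemma}

\begin{proof}
For $d=4$, let $C(\pi)$ be the last three elements of $\pi$. If two such sets differ, the orderings have no common prefix and the sets share two elements.

In general $w(d)\le d$, by taking $C(\pi)=D$. For $d\ge2$, let $r$ be the largest integer with $r(r+1)\le d$. Then $d-r(r+1)\le3r$. So we can split $D$ into blocks $D_1,\dots,D_r$ with
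\[
2(r+1-j)\le|D_j|\le2(r+1-j)+3.
\]
Fix a scheme $C_Z$ of least width on each nonempty $Z\subseteq D$.

While reading an ordering $\pi$, say that a block {\em closes} when its second-to-last member appears. Let $D_j$ be the last block to close, and let $\sigma$ be the prefix of $\pi$ that ends at this moment. The set $Z$ of remaining elements is nonempty and has at most one element from each block. Define
\[
C(\pi)=D_j\;\cup\;\bigcup_{l<j}\{\text{the last two members of $D_l$ in }\pi\}\;\cup\;C_Z(\pi|_Z).
\]
Property (S1) is inherited from $C_Z$. For (S2), let $\pi'$ have data $j',\sigma'$, suppose that $C(\pi)\ne C(\pi')$, and let $\rho$ be the longest common prefix.

If $\sigma=\sigma'$, then $j$, $Z$ and the last two members of each block are the same for both orderings. So the sets assigned by $C_Z$ differ, and (S2) for $C_Z$ supplies the two elements.

If $\sigma\ne\sigma'$, then neither is a prefix of $\rho$. Indeed, a common prefix that ends with the last closing would equal both $\sigma$ and $\sigma'$. So neither $D_j$ nor $D_{j'}$ closes within $\rho$. Assume by symmetry that $j\le j'$. The last two members of $D_j$ in $\pi'$ lie outside $\rho$, and they belong to both $C(\pi)$ and $C(\pi')$.

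Since $|D_j|+2(j-1)\le2r+3$ and $r\le\sqrt d$, we have shown that
\[
w(d)\le2\sqrt d+3+\max_{n\le\sqrt d}w(n).
\]
Using $w(n)\le n$ gives $w(d)\le3\sqrt d+3$. Substituting this bound back proves the lemma.
\end{proof}

In a deterministic protocol, call a party {\em pinned} at a node if at most $K=k^4$ of its inputs are still possible there. Consider a deterministic two-party protocol, and write $U_v\times V_v$ for the set of inputs that reach $v$. Its {\em frontier} is the set of nodes at which the first party becomes pinned while the second is not pinned. The next lemma gives a coloring of input pairs that is still unpredictable at the frontier, however long the protocol is.

\begin{Lemma}\label{color}
Fix a finite set $\Lambda$. For large $k$ there is a coloring $c\colon\{0,1\}^k\times\{0,1\}^k\to\Lambda$ with the following property. Let $M$ be one of the matrices $\big(\one_{c(x,y)=\lambda}-1/|\Lambda|\big)_{x,y}$ with $\lambda\in\Lambda$, or its transpose. For every deterministic two-party protocol with frontier $\cV$, and every $\psi\colon\{0,1\}^k\to\{0,1\}$,
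\[
\sum_{v\in\cV}\;\sum_{x\in U_v}\Big|\sum_{y\in V_v}\psi(y)M(x,y)\Big|=O(k^{-1/4})\,N^2.
\]
\end{Lemma}

\begin{proof}
Choose $c$ uniformly at random, and let $\gamma=2k^{-3/2}$. Consider sets $U,V$ of sizes $a,b>K$, with weights $\phi,\psi$ in $\{0,\pm1\}$. By Hoeffding's inequality, the sum of $\phi(x)\psi(y)M(x,y)$ over $U\times V$ exceeds $\gamma ab$ in absolute value with probability at most
\[
2e^{-2\gamma^2ab}\le2e^{-4k(a+b)}.
\]
There are at most $(3N)^{a+b}$ choices of sets and weights of these sizes. By a union bound, we can fix $c$ so that
\begin{equation}\label{disc}
\sum_{x\in U}\Big|\sum_{y\in V}\psi(y)M(x,y)\Big|\le\gamma|U||V|
\end{equation}
for all $M$ and $\psi$ as in the statement, whenever $|U|,|V|>K$.

Let $\eta=k^{-1/4}<1/2$. Mark the root of the protocol. Going down the tree, mark a node $u$ if neither party is pinned there and $|V_u|<(1-\eta)|V_{u'}|$, where $u'$ is its nearest marked ancestor. A path contains at most $1+k/\eta$ marked nodes. Hence
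\[
\sum_{u\text{ marked}}|U_u||V_u|\le(1+k/\eta)N^2.
\]

Assign each $v\in\cV$ to its nearest marked ancestor $u$. At the parent of $v$ nobody is pinned, and the second party has the same set as at $v$. So $|V_v|\ge(1-\eta)|V_u|$. It follows that the sets $V_v$ of the nodes assigned to $u$ intersect pairwise. The rectangles of frontier nodes are disjoint, so the corresponding sets $U_v$ are disjoint subsets of $U_u$.

Replacing $V_v$ by $V_u$ changes an inner sum by at most $2\eta|V_v|$, and changes the total by at most $2\eta N^2$. After this replacement, the nodes assigned to $u$ contribute at most $\gamma|U_u||V_u|$, by \eqref{disc}. The total is therefore at most $\big(2\eta+\gamma(1+k/\eta)\big)N^2=O(k^{-1/4})N^2$.
\end{proof}

\begin{Lemma}\label{lift}
For each fixed $d\ge2$, $\;\alpha^*(d,k)=\Omega_d\big((2^k/k^4)^{d-w(d)}\big)$.
\end{Lemma}

\begin{proof}
Fix a scheme $C$ of width $w=w(d)$ on the set of parties. Let $\Lambda$ be the set of nonempty sequences of distinct parties, and take $c$ from Lemma~\ref{color}. An input gives the pair $e=\{p,q\}$, with $p<q$, the color $c(x_p,x_q)$. For a sequence $\rho$ that meets $e$, let $\lambda_\rho(e)$ be the prefix of $\rho$ ending at the first member of $e$.

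\medskip
\noindent
{\bf The function.}
Take an ordering $\pi$, and values of the coordinates in $C(\pi)$ that give each pair $e\subseteq C(\pi)$ the color $\lambda_\pi(e)$. The box that fixes these values and leaves the other coordinates free is a tile.

Two such boxes with the same fixed coordinates are equal or disjoint. If $C(\pi)\ne C(\pi')$, then (S2) gives a pair $e$ in both sets and outside the longest common prefix. For this pair $\lambda_\pi(e)\ne\lambda_{\pi'}(e)$, so the boxes are disjoint. Complete the tiling with single points.

\medskip
\noindent
{\bf The costly inputs.}
Let $P$ be a deterministic protocol for this function. For the analysis, extend it by having all parties announce their inputs at the end. The parties become pinned one at a time, in some order $\pi(x)$. Call $x$ {\em costly} if every pair $e$ has the color $\lambda_{\pi(x)}(e)$.

The tile of a costly input fixes exactly the coordinates in $C(\pi(x))$. These parties are pinned when $P$ ends. By (S1), they include the last party to be pinned. So {\em every} party is pinned when $P$ ends, and
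\[
\frac{|f(x)|}{|P(x)|}\ge\Big(\frac NK\Big)^{d-|C(\pi(x))|}\ge\Big(\frac NK\Big)^{d-w}.
\]
It remains to show that the probability of a costly input is bounded below in terms of $d$.

For a sequence $\rho$ of $j$ distinct parties, let $E_\rho$ be the event that $\pi(X)$ begins with $\rho$ and that every pair $e$ meeting $\rho$ has the color $\lambda_\rho(e)$. Write $\rho=\rho'p$, with $p$ its last element. We claim that
\begin{equation}\label{step}
\Pr[E_\rho]=|\Lambda|^{-(d-j)}\Pr[E_{\rho'},\;\pi(X)\text{ begins with }\rho]+O_d(k^{-1/4}).
\end{equation}
The event on the left adds $d-j$ constraints to the event on the right, one for each pair $\{p,q\}$ with $q\notin\rho$. Add them one at a time.

When adding the constraint for $\{p,q\}$, fix all inputs other than $x_p$ and $x_q$. This leaves a two-party protocol, with $p$ as the first party. The event that $\pi(X)$ begins with $\rho$ is a union of rectangles of frontier nodes. The color constraints already imposed concern other pairs, so their indicator has the form $\phi(x_p)\psi(x_q)$ with $\phi,\psi\in\{0,1\}$. By Lemma~\ref{color}, the new constraint multiplies the probability by $1/|\Lambda|$, up to an additive $O(k^{-1/4})$. This proves \eqref{step}.

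Summing \eqref{step} over $\rho$ and using induction on $j$, we find that $X$ is costly with probability $|\Lambda|^{-\binom d2}+O_d(k^{-1/4})$.
\end{proof}

Lemmas~\ref{scheme} and~\ref{lift} give both lower bounds in Theorem~\ref{many}.

\subsection{Upper Bounds for Theorem~\ref{many}}

\begin{proof}[Proof of the upper bounds]
For (a), party $4$ announces its input, and the other three apply Theorem~\ref{up3} to the resulting slice. Each tile has at most $2^{k+O(\sqrt k)}$ fragments.

For (b), we may assume that $d>256$, since the trivial bound $N^d$ covers smaller $d$. Put
\[
\beta=2d^{-1/4},\qquad b=\lfloor\beta k\rfloor,\qquad\ell=\lfloor2(1-\beta)\sqrt d\rfloor-1.
\]
Apply Lemma~\ref{pieces} with $s=1$, so that each tile has at most $(4k)^d$ pieces. The {\em type} of a piece $B$ is the set $\{i:|B_i|<2^b\}$.

First, every party announces all but the last $b$ bits of its input. To {\em open} a party means to have it announce the remaining bits. Let $Q$ be the box of inputs that agree with the input bits announced so far. If a piece $B$ meets $Q$, then $B_i\supseteq Q_i$ whenever $i$ is open or is outside the type of $B$.

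The protocol keeps a list $\cT$, which initially contains all sets of at most $\ell$ parties. It repeats the following round.
\begin{enumerate}
\item If $Q$ lies in a single piece, stop and output its tile.
\item For each $S\in\cT$, every party $p$ says whether some piece $B$ of type $S$ meets $Q$ and has $x_p\in B_p$. Remove $S$ if anybody says no.
\item If $\cT$ is empty, open all parties and output the tile. Otherwise choose the first $S\in\cT$, open its unopened members, and remove it from $\cT$.
\end{enumerate}
The protocol is correct, and step~2 uses $O_d(1)$ bits over all rounds.

After step~2, any two distinct sets $S,S'\in\cT$ share at least two unopened parties. To see this, suppose not, and choose a party $p$ such that they share no unopened party other than $p$. Let $B$ and $B'$ witness the answers of $p$ for $S$ and $S'$. Both contain $x_p$ in coordinate $p$. In every other coordinate $i$, one of them contains $Q_i$ and the other meets $Q_i$. So $B$ and $B'$ intersect. This is impossible, because they are pieces of different types.

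We now bound the number of transcripts on a piece $B^*$ of type $S^*$.

\medskip
\noindent
{\bf Case 1: $|S^*|\le\ell$.}
Step~2 never removes $S^*$. If step~3 chooses it, then $Q\subseteq B^*$ and the protocol stops in the next round. So step~3 never finds $\cT$ empty. Every set that stays in $\cT$ loses at least two unopened members per round. The number of parties opened is therefore at most
\[
\ell+(\ell-2)+(\ell-4)+\cdots\le\frac{(\ell+1)^2}4\le(1-\beta)d,
\]
where the sum runs over its positive terms. At least $\beta d$ parties keep their last $b$ bits. So each transcript has length at most
\[
dk-\beta db+O_d(1)=(d-4\sqrt d)k+O_d(1),
\]
which also bounds the logarithm of the number of transcripts.

\medskip
\noindent
{\bf Case 2: $|S^*|>\ell$.}
The number of transcripts is at most $|B^*|$, and
\[
\log|B^*|\le dk-(\ell+1)(1-\beta)k\le\big(d-2\sqrt d+8d^{1/4}+1\big)k.
\]

Multiplying by the number of pieces adds $d\log(4k)$ to the logarithm. This term and the $O_d(1)$ term are together at most $k$ once $k$ is large in terms of $d$. The bound follows from \eqref{count}.
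\end{proof}

\section{Dissection Protocols and the Worst Case}

\subsection{The Cost of Fixing the Input Orders}

The function in the proof of~\cite[Theorem~3]{CDSS} has as tiles the lines of the forms
\[
(*,\text{even},\text{even}),\qquad(\text{even},*,\text{odd}),\qquad(\text{odd},\text{odd},*),
\]
together with single points. Suppose that each party first announces its parity. The parties then know which coordinate is free, if any, and the other coordinates can be announced. Each line is cut into two halves, so the \PAR\ is at most $2$. Moreover, this is a dissection protocol for the order that lists the even numbers before the odd ones. The argument in~\cite{CDSS} thus applies to the natural order, but not to all orders.

The statement can nearly be recovered by making the useful order depend on another party's input. This also shows, contrary to an observation in~\cite{CDSS}, that a general protocol need not be a dissection protocol for any choice of orders.

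\begin{Proposition}\label{sep}
For large $k$ there is a three-party tiling function that has a deterministic protocol with $\alpha(P)\le2$, while every dissection protocol for it, under any input orders, has $\alpha(P)=\Omega(2^k/k)$.
\end{Proposition}

\begin{proof}
Let $L$ be the least power of two with $L\ge500k$, and let $n=N/L$. Write $x_i=(a_i,y_i)$, where the {\em address} $a_i$ consists of the first $\log L$ bits. Choose a Boolean function $g(a,y)$ such that, on any five distinct values of $y$, the function $g(a,\cdot)$ is constant for at most $L/8$ addresses $a$. A random $g$ works: by Hoeffding's inequality it fails with probability at most $n^5e^{-L/128}<1$.

Put $c_i=g(a_{i+1},y_i)$, with indices modulo $3$. The condition $c_{i+1}=0$, $c_{i+2}=1$ holds for at most one $i$, and it does not involve $y_i$. Where it holds, the tile is the {\em rod} of length $n$ in which only $y_i$ is free. Every other input is a tile by itself. A general protocol can announce the addresses, then the bits $c_i$, and then those $y_i$ that are not free. It cuts each rod into at most two fragments.

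Now fix any orders and a dissection protocol $P$. For each party and each address, list the $n$ inputs with that address in the party's order, and form $\lfloor n/5\rfloor$ groups of five consecutive ones. A {\em cell} is a product of three groups, one per party. By the choice of $g$, in at least $5/8$ of the cells each of $c_1,c_2,c_3$ takes both values.

Such a cell is not contained in a tile, so some node is the first to split it. Let $i$ be the speaker there. Some rod in direction $i$ passes through the cell, and the protocol separates two of its points within the group of party $i$. Charge the cell to this rod and this group, which together determine the cell. The fragments of a rod $R$ are consecutive in the list, so $R$ is charged at most $t_P(R)-1$ times. Hence
\[
\sum_{R\text{ a rod}}t_P(R)\ge\tfrac58\,\big(L\lfloor n/5\rfloor\big)^3=\Omega(N^3),
\]
and \eqref{count} gives $\alpha(P)=\Omega(n)$.
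\end{proof}

\subsection{Worst-case \PAR}

Theorem~2 of~\cite{CDSS} gives a lower bound of $2^{k/2}-1$ on the worst-case \PAR\ of two-party dissection protocols. A pinwheel around a single point gives the right order of growth for all deterministic protocols and every fixed $d$.

\begin{Proposition}\label{worst}
Let $d,k\ge2$. Every $d$-party tiling function has a deterministic protocol with $\aw(P)\le N^{d-1}$. For some tiling function, every deterministic protocol has $\aw(P)\ge(N/2)^{d-1}$.
\end{Proposition}

\begin{proof}
For the upper bound, $d-1$ parties announce their inputs and the last party names the tile.

For the lower bound, shift the input range to $\{-N/2,\dots,N/2-1\}$. Let $H_+$ and $H_-$ be its nonnegative and nonpositive parts. For each party $i$ and sign $\sigma$, let $R_{i,\sigma}$ be the box given by
\[
x_j\in H_{-\sigma}\ \ (j<i),\qquad x_i\in H_\sigma\setminus\{0\},\qquad x_j\in H_\sigma\ \ (j>i).
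\]
The boxes $R_{i,+}$ and $R_{i,-}$ are disjoint. For $i<j$, the box $R_{i,\sigma}$ is disjoint from $R_{j,\sigma}$ in coordinate $i$, and from $R_{j,-\sigma}$ in coordinate $j$. Make these $2d$ boxes tiles, and complete the tiling with single points. The origin is one of those points.

Follow a protocol on the origin, up to the last node that some other input $x$ also reaches. If party $i$ speaks there, every input reaching this node lies on the $i$th axis. So $x$ lies in some $R_{i,\sigma}$, and its fragment lies on that axis. The other $d-1$ sides of this tile have length at least $N/2$, which gives the bound.
\end{proof}

\end{document}
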